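# A self-adaptive contraction method for the sum of a convex and a quadratic function: an $N^{-3}$ rate in matrix-vector products for $\ell_1$-bounded solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize the sum of a known convex function and a convex quadratic whose Hessian $H\in\mathbb R^{n\times n}$ is accessed through matrix-vector products. Shen and Wang proved a contraction inequality for a self-adaptive method for this problem. We give a method whose contraction inequality also controls the running maxima of the coordinates. Let $L$ bound the diagonal of $H$, and let $R$ bound the $\ell_1$ distance from the starting point to a solution. After a logarithmic initial phase, the objective error after $N$ products is $O(LR^2\ln^2(en)/N^3)$. Underestimating $L$ or $R$ costs only logarithms. A version tuned to known parameters replaces $n$ by $\max\{1,\min\{n/N,\|H\|/L\}\}$. For $\max\{16,\ln n\}\le N\le n^{1/3}-2$, the rate is optimal among deterministic methods, including the squared logarithm. Only products with $H$ are counted. The convex subproblems contain a low-rank term and are assumed to be solved exactly.

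**Key words:** *convex optimization, projection and contraction method, matrix-vector complexity, compressed sensing*

**Mathematics Subject Classification:** *65K05, 68Q25, 90C25*

## 1 Introduction

### 1.1 The Model

The problem studied here is

$$\min\{\phi(x)=\theta(x)+\tfrac12x^THx+c^Tx \mid x\in\Omega\},\tag{1.1}$$

with $\theta:\mathbb R^n\to\mathbb R$ convex, $H$ symmetric positive semidefinite, and $\Omega$ closed and convex. The solution set $\Omega^*$ is assumed nonempty, and $\phi^*$ is the optimal value. After a translation, which costs at most one product with $H$, the starting point is $0\in\Omega$.

Throughout, $L>0$ satisfies $L\ge\max_jH_{jj}$, and $\Lambda_N$ is the sum of the $\min\{N,n\}$ largest eigenvalues of $H$. With $\|H\|$ the spectral norm,

$$\Lambda_N\le\min\{N\|H\|,\ nL\}.\tag{1.2}$$

For $E\succeq0$ we write $\|d\|_E^2=d^TEd$.

### 1.2 Application Background

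A standard decoder in compressive sensing (CS) is

$$\min_x\ \tau\|x\|_1+\tfrac12\|Ax-b\|_2^2,\qquad\tau>0.\tag{1.3}$$

Here $H=A^TA$, so $L$ bounds the squared column norms of $A$. For normalized columns one may take $L=1$, while $\|H\|$ can be as large as $n$. The model controls the $\ell_1$ norm of the solution. It is therefore natural to seek guarantees in terms of $L$ and a bound $R\ge\|x^*\|_1$.

### 1.3 Subproblems and Their Cost

Shrinkage methods compute a predictor

$$\tilde x^k=\arg\min\{\theta(x)+(Hx^k+c)^Tx+\tfrac{r_k}2\|x-x^k\|_2^2\mid x\in\Omega\}.\tag{1.4}$$

Each predictor costs one product with $H$. We take the number of products as the measure of cost and regard $\theta$, $\Omega$ and $c$ as known.

Our subproblem also costs one product. It is harder than (1.4), because it contains a low-rank matrix assembled from earlier products, and we assume that it is solved exactly. Storage after $N$ products is $O(nN)$. No claim is made about total arithmetic cost.

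### 1.4 Projection and Contraction (PC) Methods

Building on the PC methods of He [8], Shen and Wang [16] choose $r_k$ by backtracking. Their main results are as follows.

**Theorem 1.1** ([16, Theorems 3.1 and 3.2]). *Let $\delta\in(0,1)$. Suppose that $x^{k+1}=\tilde x^k$ and*

$$\|x^k-\tilde x^k\|_H^2\le2(1-\delta)r_k\|x^k-\tilde x^k\|_2^2.\tag{1.5}$$

*Then, for every $x^*\in\Omega^*$,*

$$\|x^{k+1}-x^*\|_2^2\le\|x^k-x^*\|_2^2-\delta\|x^k-\tilde x^k\|_2^2,$$

*and $\phi(x^{k+1})\le\phi(x^k)-\delta r_k\|x^k-\tilde x^k\|_2^2$.*

This theorem needs no eigenvalue of $H$, but it states no rate. The best rates known to us in terms of $\|H\|$ or $L$ are listed below, up to constants. We put $\chi=\max\{1,\min\{n/N,\|H\|/L\}\}$.

| Setting | Error after $N$ products | Source |
|---|---|---|
| general (1.1) | $\lVert H\rVert\,\lVert x^*\rVert_2^2/N^2$ | FISTA [3], OptISTA [9] |
| general (1.1) | $LR^2\ln(en)/N^2$ | Nesterov [14], Tseng [17] |
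| $\theta=0$, $\Omega$ an $\ell_1$ ball | $\lVert H\rVert R^2/N^3$ | Ouyang [15] |
| consistent least squares on a simplex | $LR^2\,\mathrm{polylog}(n,N)/N^3$ | Karmarkar, O'Carroll and Sidford [11] |
| **general (1.1)** | $LR^2\ln^2(2\chi)/N^3$ | **Corollary 3.4** |

The closest works are [15] and [11]. Ouyang queries the columns that belong to large coordinates and treats the rest in the Euclidean norm. Taking $L=\|H\|$ in our bound gives that rate for every $\theta$ and $\Omega$. Taking $L=\max_jH_{jj}$ reduces the dependence on $\|H\|$ to a squared logarithm.

The paper [11] concerns matrix games. It determines the minimum of $\|Ax-b\|_2$ on a simplex within $\tilde O(N^{-3/2})$, which gives the fourth row when that minimum is zero. Kornowski and Shamir [12] proved a lower bound for such games that matches up to logarithms. Our bound allows any optimal residual and any convex term, and Theorem 5.1 determines the logarithmic factor in high dimension.

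The quadratic structure is essential. For general convex functions that are smooth in the $\ell_1$ norm, the rate $N^{-2}$ is optimal up to logarithms in high dimension [7].

Our method changes (1.4) and (1.5) in two main ways. It stores the curvature found by every trial, so that the test involves only the unexplored part of $H$. It also measures each coordinate against the largest magnitude that coordinate has reached. The central observation, Theorem 3.1, is that the contraction inequality then bounds the *sum of these running maxima*. This sum in turn bounds the total amount of backtracking.

Several ingredients come from earlier work.

- Updating a low-rank model after a failed smoothness test, and charging the failure to a trace, is an idea of [10, 11]. The update itself is classical Wedderburn rank reduction.
- The averaging step follows [2, 17]. The doubling and halving of the step parameter is close to [5].
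- Our distance resembles the hyperbolic entropy of [6]. Lemma 2.2 is related in spirit to the pathwise Doob inequalities of [1].

Section 2 collects three lemmas. Section 3 gives the method, its contraction inequality and its rate. Section 4 specializes to CS, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Let $0\preceq B\preceq H$ and $E=H-B$. To *absorb* a vector $d$ means to compute $Hd$ and replace $B$ by $B+gg^T$, where

$$g=Ed/\|d\|_E\ \text{ if }\|d\|_E>0,\qquad g=0\ \text{ otherwise}.\tag{2.1}$$

**Lemma 2.1.** *The matrix $E^+=E-gg^T$ is positive semidefinite, and its kernel contains $d$ and $\ker E$. Moreover, $g^Td=\|d\|_E$ and $g\perp\ker E$.*

*Proof.* If $\|d\|_E=0$, then $Ed=0$ and all the claims hold. Otherwise, the Cauchy–Schwarz inequality gives $(g^Tx)^2\le\|x\|_E^2$ for all $x$. The other claims follow by substitution. □

Fix a cap $T\in(0,\infty]$. For a finite weight $w\in(0,T]$, let $\omega_w$ be the even convex $C^1$ function with $\omega_w(0)=0$ and

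$$\omega_w'(s)=\begin{cases}s/w,&0\le s\le w,\\ 1+\ln(\min\{s,T\}/w),&s\ge w.\end{cases}$$

Thus $\omega_w''(s)=1/\max\{w,|s|\}$ for $|s|<T$, and $\omega_w''(s)=0$ for $|s|>T$. Write $t_+=\max\{t,0\}$ and $\ln_+t=\ln\max\{t,1\}$. The tangent at $w$ and the formula for $\omega_w'$ give

$$|s|-\frac w2\le\omega_w(s)\le\min\Big\{\frac{s^2}{2w},\ |s|\Big(1+\ln_+\frac{\min\{|s|,T\}}{w}\Big)\Big\}.\tag{2.2}$$

The Bregman distance of $\omega_w$ is

$$D_w(u,z)=\omega_w(u)-\omega_w(z)-\omega_w'(z)(u-z)=\int_{I(u,z)}|s-u|\,\omega_w''(s)\,ds,\tag{2.3}$$

where $I(u,z)$ is the interval between $u$ and $z$. For vectors, put $D_w(u,z)=\sum_jD_{w_j}(u_j,z_j)$.

**Lemma 2.2.** *For scalars $u,z$, let $w^+=\min\{T,\max\{w,|z|\}\}$. Then*

$$D_w(u,z)-D_{w^+}(u,z)\ge\tfrac18\big[(w^+-2|u|)_+-(w-2|u|)_+\big].$$

*Proof.* We may assume $w^+>w$ and, by symmetry, $z\ge w^+$. For almost every $s$,

$$\omega_w''(s)-\omega_{w^+}''(s)=\int_w^{w^+}\mathbf 1\{|s|<t\}\,t^{-2}\,dt.$$

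By (2.3), the left side of the claim equals

$$\int_w^{w^+}t^{-2}\int_{I(u,z)\cap(-t,t)}|s-u|\,ds\,dt.$$

The inner integral is nonnegative. For $t\ge2|u|$ it equals $(t-u)^2/2\ge t^2/8$. Integrating over these $t$ proves the claim. □

**Lemma 2.3.** *Let $g,z,\tilde z\in\mathbb R^n$ and $v=D_w(\tilde z,z)$. Suppose that $|z_j|\le w_j\le T/2$ whenever $g_j\ne0$. Then*

$$\big(g^T(\tilde z-z)\big)^2\le v\Big(4\sum_jw_jg_j^2+16\|g\|_\infty^2\,v\Big).$$

*Proof.* Put $d=\tilde z-z$, and consider only indices with $g_j\ne0$. Within distance $w_j$ of $z_j$ we have $\omega_{w_j}''\ge1/(2w_j)$ almost everywhere. Hence (2.3) gives

$$D_{w_j}(\tilde z_j,z_j)\ge\begin{cases}d_j^2/(4w_j),&|d_j|\le w_j,\\ (|d_j|-w_j/2)/2\ge|d_j|/4,&|d_j|>w_j.\end{cases}$$

Let $v'$ and $v''$ be the contributions of these two groups to $v$, and let $\gamma=\sum_jw_jg_j^2$. Two applications of the Cauchy–Schwarz inequality give

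$$|g^Td|\le2\sqrt{\gamma v'}+4\|g\|_\infty v''\le\big(4\gamma+16\|g\|_\infty^2v''\big)^{1/2}(v'+v'')^{1/2}.$$

Since $v'+v''\le v$, the claim follows. □

## 3 Self-Adaptive Contraction Method with Memory

Choose $\sigma,r_0,L_0>0$ and $T\in[4\sigma,\infty]$. If $T<\infty$, assume that $\Omega$ is bounded. Start from

$$x^0=z^0=0,\qquad S_0=0,\qquad B_0=0,\qquad w^0=(\sigma,\dots,\sigma).$$

Write $D_k=D_{w^k}$, $E_k=H-B_k$ and $\phi_k(u)=\theta(u)+\frac12u^TB_ku+c^Tu$.

**Iteration $k$**

**1. Prediction.** Let $\bar a_k$ be the positive root of $r_ka^2=S_k+a$. Compute

$$\tilde z^k\in\arg\min\Big\{\bar a_k\phi_k(u)+D_k(u,z^k)+\frac{16L_k}{r_k}D_k(u,z^k)^2\ \Big|\ u\in\Omega\Big\}.\tag{3.1}$$

Set $v_k=D_k(\tilde z^k,z^k)$ and $a_k=\bar a_kr_k/(r_k+32L_kv_k)$.

**2. Product.** Absorb $\tilde z^k-z^k$, and denote the vector (2.1) by $g^k$.

**3. Test.** Accept the step if

$$\|\tilde z^k-z^k\|_{E_k}^2\le(r_k+32L_kv_k)\,v_k.\tag{3.2}$$

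In that case set

$$z^{k+1}=\tilde z^k,\qquad S_{k+1}=S_k+a_k,\qquad w_j^{k+1}=\min\{T,\max\{w_j^k,|z_j^{k+1}|\}\}.$$

Let $x^{k+1}$ be whichever of $x^k$ and $y^k=(S_kx^k+a_k\tilde z^k)/S_{k+1}$ has the smaller value of $\phi$. If the test fails, leave $x,z,S,w$ unchanged.

**4. Large coordinates.** Absorb the $j$th coordinate vector for every $j$ with $w_j^k\le T/2<w_j^{k+1}$. Let $B_{k+1}$ be the model after Steps 2 and 4.

**5. Adaptation.** Apply the first rule that fits. Parameters not mentioned stay unchanged.

- *Calibration step:* if $\|g^k\|_\infty^2>2L_k$, set $L_{k+1}=\|g^k\|_\infty^2$.
- *Long step:* if (3.2) holds and $32L_kv_k\le r_k$, set $r_{k+1}=r_k/2$.
- *Short step:* otherwise set $r_{k+1}=2r_k$.

Subproblem (3.1) is convex. It has a solution, by superlinear growth of $D_k(\cdot,z^k)$ if $T=\infty$, and by compactness otherwise. When $T=\infty$, Step 4 absorbs nothing, so each iteration uses exactly one product.

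Lemma 2.1 and induction give

$$0\preceq B_k\preceq H,\qquad \phi_k\le\phi,\qquad E_kx^k=E_kz^k=0.\tag{3.3}$$

The model after Step 2 is also exact at $y^k$, so Step 3 needs no further product. If $w_j^k>T/2$, then $g_j^k=0$ by Step 4 and Lemma 2.1. Otherwise $|z_j^k|\le w_j^k\le T/2$. Thus Lemma 2.3 applies at every iteration.

We first prove the counterpart of Theorem 1.1. For $u\in\Omega$, define

$$P_k(u)=D_k(u,z^k)+S_k\big(\phi(x^k)-\phi(u)\big),\qquad W_k(u)=\sum_j(w_j^k-2|u_j|)_+.$$

**Theorem 3.1.** *For every $k$ we have $\phi(x^{k+1})\le\phi(x^k)$. For every $u\in\Omega$,*

$$P_{k+1}(u)\le P_k(u)-\tfrac12D_k(z^{k+1},z^k)-\tfrac18\big(W_{k+1}(u)-W_k(u)\big).\tag{3.4}$$

*Proof.* Descent is built into Step 3. A rejected step changes neither $P_k$ nor $W_k$, so consider an accepted step.

Let $\omega(u)=\sum_j\omega_{w_j^k}(u_j)$. Dividing the optimality condition of (3.1) by $1+32L_kv_k/r_k$ gives

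$$\begin{aligned}a_k\big(\phi_k(\tilde z^k)-\phi_k(u)\big)&\le\big(\nabla\omega(\tilde z^k)-\nabla\omega(z^k)\big)^T(u-\tilde z^k)\\&=D_k(u,z^k)-D_k(u,\tilde z^k)-v_k.\end{aligned}\tag{3.5}$$

We have $\phi=\phi_k+\frac12\|\cdot\|_{E_k}^2$. Convexity of $\phi_k$ and (3.3) therefore yield

$$S_{k+1}\phi(y^k)\le S_k\phi(x^k)+a_k\phi_k(\tilde z^k)+\frac{a_k^2}{2S_{k+1}}\|\tilde z^k-z^k\|_{E_k}^2.\tag{3.6}$$

Since $a_k\le\bar a_k$,

$$\frac{a_k^2}{S_k+a_k}\le\frac{a_k\bar a_k}{S_k+\bar a_k}=\frac{a_k}{r_k\bar a_k}=\frac1{r_k+32L_kv_k}.$$

By (3.2), the last term of (3.6) is at most $v_k/2$. Add (3.5) and (3.6), and use $\phi_k(u)\le\phi(u)$ and $\phi(x^{k+1})\le\phi(y^k)$. This gives

$$S_{k+1}\big(\phi(x^{k+1})-\phi(u)\big)+D_k(u,z^{k+1})\le P_k(u)-\tfrac12v_k.$$

Finally, apply Lemma 2.2 in each coordinate to pass from $D_k(u,z^{k+1})$ to $D_{k+1}(u,z^{k+1})$. □

The last term of (3.4) is what makes the following rate possible.

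**Theorem 3.2.** *Let $x^*\in\Omega^*$, $\Theta\ge\sum_j\omega_\sigma(x_j^*)$ and $\bar L=\max\{L,L_0\}$. For $N\ge1$, put*

$$Q=r_0+4\sigma\Lambda_N+72\bar L\Theta,\qquad N_0=\log_2\frac{\bar L}{L_0}+\log_2\frac Q{r_0}.$$

*The first $N$ iterations use at most $N+40\Theta/T$ products. If $N>N_0$, then*

$$\phi(x^N)-\phi^*\le\frac{256\,Q\,\Theta}{(N-N_0)^3}.\tag{3.7}$$

*Proof.* Let $V$ be the sum of $v_k$ over the accepted steps $k<N$, and let $X=W_N(x^*)-W_0(x^*)\ge0$. Since $P_0(x^*)\le\Theta$, summing (3.4) gives

$$S_N\big(\phi(x^N)-\phi^*\big)+\tfrac12V+\tfrac18X\le\Theta.\tag{3.8}$$

*The weights.* Split each interval $[\sigma,w_j^N]$ into its parts above and below $2|x_j^*|$. The lower bound in (2.2) and (3.8) give

$$\|w^N-w^0\|_1\le X+\sum_j(2|x_j^*|-\sigma)_+\le X+2\Theta\le10\Theta.\tag{3.9}$$

A coordinate is absorbed in Step 4 at most once, and then $w_j^N-\sigma\ge T/4$. This proves the bound on the number of products.

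*The observed curvature.* The matrix $\sum_{k<N}g^k(g^k)^T$ has rank at most $N$ and is at most $H$ in the semidefinite order. Comparing diagonal entries and eigenvalues, we obtain

$$\sum_{k<N}(g_j^k)^2\le L\quad\text{for all }j,\qquad\sum_{k<N}\|g^k\|_2^2\le\Lambda_N.$$

In particular $L_k\le\bar L$, and there are at most $\log_2(\bar L/L_0)$ calibration steps. Put $\gamma_k=\sum_jw_j^k(g_j^k)^2$. The weights are nondecreasing, so

$$\sum_{k<N}\gamma_k\le\sigma\Lambda_N+L\|w^N-w^0\|_1\le\sigma\Lambda_N+L(X+2\Theta).\tag{3.10}$$

*Short steps.* An accepted short step has $r_k<32\bar Lv_k$. At a rejected short step we have $\|g^k\|_\infty^2\le2L_k$, so Lemmas 2.1 and 2.3 give

$$(r_k+32L_kv_k)v_k<\|\tilde z^k-z^k\|_{E_k}^2\le(4\gamma_k+32L_kv_k)v_k.$$

Hence $v_k>0$ and $r_k<4\gamma_k$. By (3.8) and (3.10),

$$\sum_{\rm short}r_k\le4\sigma\Lambda_N+8\bar L\Theta+4\bar LX+32\bar LV\le Q-r_0.\tag{3.11}$$

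*Long steps.* Let $n_s$ and $n_l$ be the numbers of short and long steps. Step 5 gives

$$r_N=r_02^{\,n_s-n_l}=r_0+\sum_{\rm short}r_k-\tfrac12\sum_{\rm long}r_k.$$

By (3.11), it follows that $\sum_{\rm long}r_k\le2Q$ and $n_s-n_l\le\log_2(Q/r_0)$. Counting the calibration steps as well, we find $n_l\ge(N-N_0)/2$.

A long step has $\bar a_k/2\le a_k\le\bar a_k$. Therefore

$$\sqrt{S_{k+1}}-\sqrt{S_k}\ge\frac{\bar a_k/2}{2\sqrt{S_k+\bar a_k}}=\frac1{4\sqrt{r_k}}.$$

Summing and using Hölder's inequality,

$$S_N\ge\frac1{16}\Big(\sum_{\rm long}r_k^{-1/2}\Big)^2\ge\frac{n_l^3}{16\sum_{\rm long}r_k}\ge\frac{(N-N_0)^3}{256\,Q}.\tag{3.12}$$

Together with (3.8), this proves (3.7). □

The first consequence needs neither a horizon nor valid estimates of any parameter.

**Corollary 3.3.** *Choose any $L_0,R_0>0$, and set $T=\infty$, $\sigma=R_0/n$ and $r_0=L_0R_0$. For $x^*\in\Omega^*$, let*

$$R=\max\{R_0,\|x^*\|_1\},\qquad\ell=\ln\frac{enR}{R_0},\qquad N_1=\log_2\frac{77\,\ell\,\bar L^2R}{L_0^2R_0}.$$

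*For every $N>N_1$, the point $x^N$ is obtained with $N$ products and satisfies*

$$\phi(x^N)-\phi^*\le\frac{2\cdot10^4\,\bar LR^2\ell^2}{(N-N_1)^3}.$$

*Proof.* By (2.2) we may take $\Theta=R\ell$. By (1.2), $\sigma\Lambda_N\le LR_0$. Thus $Q\le77\bar LR\ell$ and $N_0\le N_1$. Apply (3.7). □

With known parameters, a finite cap reduces the logarithm.

**Corollary 3.4.** *Suppose that $N\ge8$, $L$, $R>0$ and $\chi\ge1$ are given, that $\Lambda_N\le\chi NL$, and that some solution has $\|x^*\|_1\le R$. Replace $\Omega$ by $\Omega\cap\{\|x\|_1\le R\}$, and set*

$$\ell=1+\ln(40\chi),\quad\sigma=\frac{R\ell}{\chi N},\quad T=\frac{40R\ell}N,\quad L_0=L,\quad r_0=LR\ell.$$

*Then $x^N$ is obtained with at most $2N$ products, and*

$$\phi(x^N)-\phi^*\le\frac{2\cdot10^4\,LR^2\ell^2}{(N-7)^3}.$$

*The value $\chi=\max\{1,\min\{n/N,\|H\|/L\}\}$, or any larger value, is admissible.*

*Proof.* Since $T/\sigma=40\chi$, (2.2) allows $\Theta=R\ell$. Then $40\Theta/T=N$, $Q\le77LR\ell$ and $N_0\le\log_277<7$. The last assertion follows from (1.2). □

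The Euclidean rate is also a special case. Suppose $H\ne0$, and take $T=\infty$, $\sigma\ge\|x^*\|_2$, $L_0=L=\max_jH_{jj}$ and $r_0=L\sigma$. Then (2.2) allows $\Theta=\|x^*\|_2^2/(2\sigma)$, and $Q\le41\sigma N\|H\|$. For $N\ge2N_0$, the bound (3.7) becomes $O(\|H\|\,\|x^*\|_2^2/N^2)$.

The quantity contracted in Theorem 3.1 includes the objective error. Convergence of the iterates still holds, and Fejér monotonicity of the distance alone can be arranged along a subsequence.

**Corollary 3.5.** *Let $T=\infty$.*

*(a) The sequence $z^k$ converges to a point of $\Omega^*$.*

*(b) Modify the method as follows, starting with $\hat S=0$. Whenever an accepted step gives $S_{k+1}\ge4\hat S$, record $\hat S=S_{k+1}$ and then reset $S_{k+1}=0$. Let $k_0=0$, and let $k_1<k_2<\cdots$ be the indices at which $S_k$ is reset. Then, for every $x^*\in\Omega^*$,*

$$D_{k_{i+1}}(x^*,z^{k_{i+1}})\le D_{k_i}(x^*,z^{k_i})-\tfrac12\sum_{k_i\le k<k_{i+1}}D_k(z^{k+1},z^k),$$

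*and (3.7) holds with its right side multiplied by $16$.*

*Proof.* (a) Each nonzero $g^k$ enlarges $\ker E_k$, so $g^k=0$ for all large $k$. For these $k$ the step is accepted and $\phi_k(z^{k+1})=\phi(z^{k+1})$. By (3.5) and Lemma 2.2,

$$D_{k+1}(x^*,z^{k+1})\le D_k(x^*,z^k)-a_k\big(\phi(z^{k+1})-\phi^*\big)\qquad\text{for all }x^*\in\Omega^*.$$

By (3.12) and (1.2), $\sum_ka_k=\infty$. By (3.9), $|z_j^k|\le w_j^k\le\bar w$ for some constant $\bar w$. Hence $z^k$ has a cluster point $\bar x\in\Omega^*$. The sequence $D_k(\bar x,z^k)$ is eventually nonincreasing. By (2.3), it lies between $\|z^k-\bar x\|_2^2/(2\bar w)$ and $\|z^k-\bar x\|_2^2/(2\sigma)$. Thus $z^k\to\bar x$.

(b) A reset cannot increase $P_k(x^*)$, and $S_{k_i}=0$. Summing (3.4) proves the displayed inequality, and (3.8)–(3.11) remain valid.

Let $N>N_0$, so that a long step has occurred, and let $\hat S>0$ be the last recorded value. By (3.4) and descent, $\phi(x^N)-\phi^*\le\Theta/\hat S$. The recorded values grow by a factor of at least four, and $S_N<4\hat S$. The increments of $\sqrt{S_k}$ over all accepted steps therefore sum to at most $4\sqrt{\hat S}$. Consequently, (3.12) holds with $16\hat S$ in place of $S_N$. □

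## 4 Application in Compressive Sensing (CS) Problems

For (1.3), comparison with $x=0$ gives $\|x^*\|_1\le\|b\|_2^2/(2\tau)$, so a valid $R$ is always available. Take $L_0=L=\max_j\|A_j\|_2^2$, where $A_j$ are the columns of $A$, and take $R_0=R$. Corollary 3.3 reaches objective error $\varepsilon\le LR^2$ with

$$O\bigg(\Big(\frac{LR^2\ln^2(en)}{\varepsilon}\Big)^{1/3}\bigg)$$

products with $A$ and $A^T$. No restricted isometry or incoherence assumption is used. If the column norms are known and nonzero, rescaling the variables gives the same bound with $L=1$ and any $R\ge\sum_j\|A_j\|_2|x_j^*|$.

The subproblem keeps a shrinkage structure. Let $T=\infty$ and $G=[g^0,\dots,g^{k-1}]$, so that $B_k=GG^T$. Each $\omega_w'$ is then an odd increasing bijection of $\mathbb R$. The solution $u$ of (3.1) is characterized by

$$u_j=(\omega_{w_j^k}')^{-1}\Big(\operatorname{shrink}\big(\omega_{w_j^k}'(z_j^k)-a(c+G\xi)_j,\ a\tau\big)\Big),$$

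together with

$$\xi=G^Tu,\qquad a\big(r_k+32L_kD_k(u,z^k)\big)=r_k\bar a_k.$$

Here $c=-A^Tb$ and $\operatorname{shrink}(s,t)=\operatorname{sign}(s)(|s|-t)_+$. Eliminating $u$ leaves a system in the $k+1$ scalar unknowns $(\xi,a)$, which requires no further access to $A$.

## 5 A Lower Bound

We allow a stronger oracle than products with $H$. In one *round*, a method chooses $d$ and receives $Ad$, then chooses $y$ and receives $A^Ty$. It is given $b$ and $A^Tb$ for free.

The proof combines a resisting oracle with a chain of differences, as in [12, 13]. To gain the logarithm, we build the chain from vertices of polytopes, using the count of fractional coordinates familiar from [4].

**Theorem 5.1.** *Let $N\ge1$, $n\ge2N+3$, $m\ge2N+2$ and $L,R>0$. Put*

$$\lambda=\max\Big\{1,\ \min\Big\{N+1,\ \ln\frac n{(N+2)^2}\Big\}\Big\}.$$

*For every deterministic method using $N$ rounds, there are $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ such that $\max_j\|A_j\|_2^2\le L$, the system $Ax=b$ has a solution with $\|x\|_1\le R$, and the output $\hat x$ satisfies*

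$$\tfrac12\|A\hat x-b\|_2^2\ge\frac{LR^2\lambda^2}{16(N+2)^3}.\tag{5.1}$$

*Proof.* Let $M=N+1$. Denote the queries by $d^t,y^t$ for $t\le N$, and put $d^M=\hat x$. We shall fix $p,K>0$ and $h^0\in\mathbb R^n$ in advance, and choose $h^t$ after seeing $d^t$. With $h^{-1}=0$, these vectors will satisfy:

1. $h^t\perp d^1,\dots,d^t$ for $1\le t\le M$;
2. $\sum_{t=0}^M(h_j^t-h_j^{t-1})^2\le K$ for every $j$;
3. some $\bar x$ with $\|\bar x\|_1\le1$ has $(h^t)^T\bar x=p$ for $0\le t\le M$.

*The instance.* Fix a unit vector $f^0\in\mathbb R^m$. When choosing $h^t$, also choose a unit vector $f^t$ orthogonal to $f^0,\dots,f^{t-1},y^1,\dots,y^{t-1}$. This is possible because $m\ge2M$. Define

$$A=\sqrt{L/K}\,\sum_{t=0}^Mf^t(h^t-h^{t-1})^T,\qquad b=\sqrt{L/K}\,Rp\,f^0.$$

The vectors $b$ and $A^Tb$ depend only on data fixed in advance. Terms of index greater than $t$ contribute neither to $Ad^t$ nor to $A^Ty^t$. Each round can therefore be answered consistently with the final matrix.

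Property 2 bounds the column norms, and property 3 gives $A(R\bar x)=b$. The components of $A\hat x-b$ along $f^0,\dots,f^M$ sum to

$$\sqrt{L/K}\,\big((h^M)^T\hat x-Rp\big)=-\sqrt{L/K}\,Rp.$$

By the Cauchy–Schwarz inequality,

$$\tfrac12\|A\hat x-b\|_2^2\ge\frac{LR^2p^2}{2K(N+2)}.\tag{5.2}$$

*The case $\lambda=1$.* Choose $h^0,\dots,h^M$ orthonormal, supported on the first $2N+3$ coordinates, and satisfying property 1. Bessel's inequality gives property 2 with $K=4$. Take $p=1/(\sqrt2(N+2))$ and $\bar x=p\sum_th^t$. Then $\|\bar x\|_1\le p\sqrt{(2N+3)(N+2)}\le1$, so property 3 holds. Now (5.2) gives (5.1).

*The case $\lambda>1$.* Take $p=\lambda/(2M)\le\frac12$, $h^0=(p,\dots,p)$ and $J_0=\{1,\dots,n\}$. Given $J_{t-1}$, consider the polytope of vectors $\xi\in[0,1]^{J_{t-1}}$ with

$$\sum_{j\in J_{t-1}}(\xi_j-p)=0,\qquad\sum_{j\in J_{t-1}}(\xi_j-p)d_j^s=0\quad(1\le s\le t).$$

It contains the constant vector $p$, so it has a vertex $\xi$. Set $h_j^t=p-\xi_j$ on $J_{t-1}$ and $h_j^t=0$ elsewhere. Let $J_t=\{j\in J_{t-1}:\xi_j=0\}$. Property 1 holds by construction.

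Along a fixed coordinate, $h_j^t$ equals $p$ until $j$ is removed. It equals $p-\xi_j$ at that step and is zero afterwards. The sum in property 2 is thus at most $p^2+1+(1-p)^2\le2$, so we take $K=2$.

A vertex has at most $t+1$ coordinates strictly between $0$ and $1$. By the first equation, it has at most $p|J_{t-1}|$ coordinates equal to $1$. Hence $|J_t|\ge(1-p)|J_{t-1}|-(t+1)$. Since $1-p\ge e^{-2p}$,

$$|J_M|\ge e^{-\lambda}n-\sum_{t=1}^M(t+1)\ge(N+2)^2-\frac{(N+1)(N+4)}2>0.$$

Any coordinate vector with index in $J_M$ satisfies property 3. Substitution in (5.2) proves (5.1). □

**Corollary 5.2.** *Consider all problems (1.1) with $0\in\Omega$, $\max_jH_{jj}\le L$ and a solution of $\ell_1$ norm at most $R$. If $\max\{16,\ln n\}\le N\le n^{1/3}-2$, the best worst-case error of a deterministic method using $N$ products is*

$$\frac{LR^2\ln^2n}{N^3}$$

*up to absolute constant factors.*

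*Proof.* For the upper bound, use Corollary 3.4 with $\lfloor N/2\rfloor$ iterations and $\chi=n$. For the lower bound, one round simulates a product with $H=A^TA$, and $\lambda\ge\frac13\ln n$ in the stated range. □

The instances of Theorem 5.1 are also hard for (1.3) when $\tau$ is small. They satisfy $\tau\|x^*\|_1\le\phi^*\le\tau R$, so the objective error is at least the right side of (5.1) minus $\tau R$.

## 6 Concluding Remarks

We have replaced the contraction inequality of [16] by one that also controls the objective error and the running maxima of the coordinates. Combined with a model that retains observed curvature, it gives an $N^{-3}$ rate, up to a squared logarithm, in terms of the diagonal of $H$ and the $\ell_1$ norm of a solution.

For deterministic methods, the rate is sharp in the range of Corollary 5.2. By Corollary 3.4 and Theorem 5.1, it is also sharp when $2N+3\le n=O(N)$. For intermediate dimensions, a gap of at most order $\ln^2(n/N)$ remains. We have not studied randomized methods or inexact subproblems, and we have neither optimized the constants nor run numerical experiments.
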